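\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Optimal rates for local Whittle estimation of high-dimensional\\
long-run variance and precision matrices%
\footnote{AMS subject classification. Primary: 62M15, 62H12. Secondary: 62C20.}
\footnote{Keywords and phrases: Long-range dependence, nonstationarity, local Whittle estimation, concentration inequality, sparsity, minimax rate.}}
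\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This work determines how accurately the long-run variance and precision matrices of a high-dimensional time series can be estimated when every component has its own unknown memory parameter. For $p$ series of length $N$ and $m$ Fourier frequencies, the local Whittle estimators of the memory parameters and of the coherences are shown to have stochastic error $\sqrt{\log(p)/m}$ throughout the stationary range. The long-run variances lose a factor $\log(N/m)$. The bound available so far, due to Baek, D\"uker and Pipiras, has a fourth root in place of the square root and deteriorates as the memory gets stronger. The new inequality needs fewer assumptions and extends to nonstationary series with memory parameters below one. Matching lower bounds give the minimax rates for sparse long-run variance and precision matrices of stationary series in the maximum, spectral and Frobenius norms. The cost of not knowing the memory parameters is an additive term that does not depend on the sparsity. A data-driven choice of $m$ is also analyzed.
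\end{abstract}

\section{Introduction}\label{s:intro}

The way in which the components of a time series move together over long horizons is encoded in its spectral density near frequency zero. It is summarized by the long-run variance matrix and by its inverse, the precision matrix, whose zeros correspond to vanishing partial coherences; see \citet{Dahlhaus}. Under long-range dependence, the spectral density has a pole at the origin, and the order of the pole is unknown and differs between components. A high-dimensional analysis therefore has to estimate as many memory parameters as there are series before any sparsity of the two matrices can be used. This paper identifies the price of that preliminary step and shows that local Whittle estimation pays no more than necessary.

We work with the following model. A $p$-dimensional time series $X_n$, $n\in\ZZ$, is observed for $n=1,\dots,N$, and its spectral density satisfies
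\begin{equation}\label{eq:f}
f_X(\lambda)=\lambda^{-D_0}G(\lambda)\lambda^{-D_0},\quad \lambda\in(0,\pi),
\qquad G(\lambda)\to G_0\ \text{ as }\lambda\to0^+ .
\end{equation}
The matrix $D_0=\diag(d_{0,1},\dots,d_{0,p})$ collects the memory parameters, which lie in an interval $[\Delta_1,\Delta_2]$. The Hermitian matrix $G_0$ is the long-run variance matrix, and $P_0=G_0^{-1}$ is the precision matrix. With $\lambda_j=2\pi j/N$ and $m\le N/2$, put
\begin{equation}\label{eq:Ghat}
w_j=\frac1{\sqrt{2\pi N}}\sum_{n=1}^NX_ne^{-in\lambda_j},\qquad
I_X(\lambda_j)=w_jw_j^*,\qquad
\wh G(D)=\frac1m\sum_{j=1}^m\lambda_j^DI_X(\lambda_j)\lambda_j^D .
\end{equation}
The local Whittle estimator of $G_0$ is $\wh G=\wh G(\wh D)$, where $\wh D$ consists of the univariate local Whittle estimators of the memory parameters.

The asymptotic theory for fixed $p$ is well developed. The univariate estimator goes back to \citet{Kunsch} and \citet{RobinsonLW}, and its nonstationary range was studied by \citet{Velasco} and \citet{PS}. Bivariate limit theorems, including for $\wh G$, are given in \citet{BKP}. For $p=1$, \citet{GRS97} found the minimax rate for the memory parameter.

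Most results for growing $p$ concern short-range dependence, that is, $D_0=0$. Spectral density matrices and their inverses were treated in that case by \citet{Sun}, \citet{Fiecas}, \citet{Deb24}, \citet{Deb26} and \citet{WSZ}. Long-range dependence is allowed in \citet{ShuNan} and \citet{ZKW}, whose targets are the lag-zero covariance matrix and its inverse, so that no memory parameter has to be estimated.

The closest work, and our starting point, is \citet{BDP}. Its main result, Proposition 3.5, is a concentration inequality for $\|\wh G-G_0\|_{\max}$, from which bounds for several sparse estimators are derived. If $-\frac12<\Delta_1<\Delta_2<\frac12$ and $G(\lambda)-G_0=O(\lambda^\beta)$, the error level in that inequality is at least of the order
\begin{equation}\label{eq:old}
\log(N)\bigg\{\Big(\frac{\log p}{\min\{m^{1-2\Delta_2},\,mN^{2\Delta_1}\}}\Big)^{1/4}+\Big(\frac mN\Big)^{\beta/2}\bigg\}.
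\end{equation}
We know of no sharper bound, and of no minimax lower bound, for this high-dimensional problem. For the same estimator and under weaker assumptions, we replace \eqref{eq:old} by
\begin{equation}\label{eq:new}
\log\Big(\frac Nm\Big)\bigg\{\Big(\frac{\log p}{m}\Big)^{1/2}+\Big(\frac mN\Big)^{\beta}\bigg\}.
\end{equation}
Moreover, the leading logarithm affects only a diagonal rescaling of $\wh G$. It therefore enters neither the threshold nor the penalty of a sparse estimator. With $\psi=(\log(p)/N)^{\beta/(2\beta+1)}$, the best choice of $m$ turns \eqref{eq:new} into $\psi\log(1/\psi)$, and we prove that no estimator does better. If $G_0$ or $P_0$ has at most $\kappa$ nonzero off-diagonal entries per row, the minimax rate in the spectral norm is $\{\kappa+\log(1/\psi)\}\psi$, under the conditions of Theorem \ref{th:minimax}.

The paper proceeds as follows. Section \ref{s:est} describes the estimators and the assumptions. Section \ref{s:main} outlines the proof, states the upper and lower bounds and compares them with the literature. The selection of $m$ is the subject of Section \ref{s:choice}, and Section \ref{s:concl} concludes. Appendix \ref{a:main} proves the upper bounds, using two lemmas on Fourier transforms from Appendix \ref{a:tech}. The lower bounds are proved in Appendix \ref{a:lower}.

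\textit{Notation:} The transpose, conjugate transpose and determinant of a matrix $A$ are $A'$, $A^*$ and $\det A$. We write $\|A\|_{\max}$ for the largest modulus of an entry, $\|A\|$ for the spectral norm, $\|A\|_F$ for the Frobenius norm and $\|A\|_1=\max_s\sum_r|A_{rs}|$. Vectors carry the Euclidean norm $\|\cdot\|$ and the maximum norm $\|\cdot\|_\infty$. The relation $A\preccurlyeq B$ means that $B-A$ is positive semidefinite. The letters $c,C$ denote positive constants whose values may change. They depend only on $\Delta_1,\Delta_2,M,\gamma$ from Section \ref{s:est} and, in the minimax statements, on the quantities held fixed there. They never depend on $p$, $N$ or $m$.

\section{Estimation methods and assumptions}\label{s:est}

The estimators are those of \citet{BDP}. The only difference is the sign of the exponent in \eqref{eq:Ghat}, chosen so that the periodogram estimates $f_X$ rather than its conjugate under the convention \eqref{eq:incr} below. Let $\bar\lambda$ be the geometric mean of $\lambda_1,\dots,\lambda_m$ and $\nu_j=\log(\lambda_j/\bar\lambda)$. For any compact interval $\Theta$ containing all $d_{0,r}$, let
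\begin{equation}\label{eq:dhat}
\wh d_r\in\operatorname*{argmin}_{d\in\Theta}\ \frac1m\sum_{j=1}^me^{2d\nu_j}I_{X,rr}(\lambda_j),\qquad \wh D=\diag(\wh d_1,\dots,\wh d_p).
\end{equation}
The logarithm of this criterion is the usual local Whittle objective function. The scales and the coherence matrices are
\[
W_0=\diag(G_{0,rr}^{1/2}),\quad \Gamma_0=W_0^{-1}G_0W_0^{-1},\qquad
\wh W=\diag(\wh G_{rr}^{1/2}),\quad \wh\Gamma=\wh W^{-1}\wh G\wh W^{-1}.
\]
Each of the three sparse estimators has a tuning parameter $\rho>0$.

\textit{Thresholding local Whittle:} The matrix $T_\rho(\wh G)$ has entries $\wh G_{rs}\ind\{|\wh G_{rs}|\ge\rho\}$.

\textit{Graphical local Whittle:} The matrix $\wh P_\rho$ minimizes $\tr(\wh GP)-\log\det P+\rho\sum_{r\ne s}|P_{rs}|$ over Hermitian positive definite $P$.

\textit{CLIME:} Let $\wh\Omega$ minimize $\sum_{r,s}|\Omega_{rs}|$ over complex matrices with $\|\wh G\Omega-I_p\|_{\max}\le\rho$. The estimator $\wh P^C_\rho$ is the Hermitian matrix with diagonal entries $\Re\wh\Omega_{rr}$ whose $(r,s)$th entry, $r<s$, is whichever of $\wh\Omega_{rs}$ and $\overline{\wh\Omega_{sr}}$ has the smaller modulus.

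We measure sparsity by $\operatorname{s}_a(A)=\max_r\sum_{s\ne r}|A_{rs}|^a$, where $a\in[0,1)$ and $0^0=0$. To include nonstationary series, the assumptions are placed on the increments $Y_n=X_n-X_{n-1}$.

\begin{assumption}\label{as:f}
The increments are centered and second-order stationary, with
\begin{equation}\label{eq:incr}
\E Y_{n+k}Y_n'=\int_{-\pi}^\pi e^{ik\lambda}|1-e^{-i\lambda}|^2f_X(\lambda)\,d\lambda,
\end{equation}
where $f_X(-\lambda)=\overline{f_X(\lambda)}$ and \eqref{eq:f} holds. All $d_{0,r}$ lie in $[\Delta_1,\Delta_2]$, where $-\frac12<\Delta_1\le0\le\Delta_2<1$ and $\Delta_2\ne\frac12$. For some $M\ge1$ and all $r$ and $\lambda$, we have $G_{0,rr}>0$ and $G_{rr}(\lambda)\le MG_{0,rr}$.
\end{assumption}

\begin{assumption}\label{as:lin}
Either $\{Y_n\}$ is Gaussian, or $Y_n=\sum_{l\in\ZZ}\Psi_l\xi_{n-l}$ with $\sum_l\|\Psi_l\|_F^2<\infty$. In the second case the vectors $\xi_n$ have any fixed dimension, and all their coordinates $\xi_{r,n}$ are independent, with mean zero, variance one and $\sup_{k\ge1}k^{-1/2}(\E|\xi_{r,n}|^k)^{1/k}\le\gamma$.
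\end{assumption}

The last assumption is needed only for the sparse estimators.

\begin{assumption}\label{as:eig}
The eigenvalues of $G_0$ lie in $[1/M,M]$.
\end{assumption}

No smoothness of $G(\cdot)$ is assumed. With $\Gamma(\lambda)=W_0^{-1}G(\lambda)W_0^{-1}$, the bias enters through
\[
\omega_m=\max_{r,s}\Big(\frac1{\lambda_m}\int_0^{\lambda_m}|\Gamma_{rs}(\lambda)-\Gamma_{0,rs}|^2d\lambda\Big)^{1/2}.
\]
For $u\ge1$, our bounds are expressed in terms of
\begin{equation}\label{eq:eps}
\epsilon_m=\epsilon_m(u)=\sqrt{\frac um}+u\,m^{2\Delta_2-2}+\omega_m,\qquad L_m=\log\frac{eN}m .
\end{equation}
The value of $u$ to keep in mind is a multiple of $\log p$.

\begin{remark}\label{re:range}
A stationary series with spectral density $f_X$ satisfies \eqref{eq:incr}, and its increments are Gaussian or linear if the series is. The value $d_{0,r}=\frac12$ is allowed, since only the endpoint $\Delta_2$ has to differ from $\frac12$. The middle term in $\epsilon_m$ is at most the first if $u\le m^{3-4\Delta_2}$. In particular, it can be dropped when $\Delta_2<\frac12$ and $u\le m$. For $\Delta_2>\frac34$, its exponent agrees with the univariate rate $m^{2d-2}$ found by \citet{PS}.
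\end{remark}

\begin{remark}\label{re:BDP}
\citet{BDP} consider stationary series with $\|G(\lambda)\|$ bounded above and the eigenvalues of $G_0$ bounded below, and their proofs use the innovations in the form of Assumption \ref{as:lin}. Our three assumptions then hold. They also require $m\ge cN^{-2\Delta_1}$, which we do not need, and, with $\beta=2q$ in their notation,
\begin{equation}\label{eq:BDPsmooth}
|G_{rs}(\lambda_j)-G_{0,rs}|\le C\lambda_j^\beta\quad(j\le m),\qquad
\Big|\frac{\partial}{\partial\lambda}f_{X,rs}(\lambda)\Big|\le C\lambda^{-1-d_{0,r}-d_{0,s}}.
\end{equation}
These conditions imply $\omega_m\le C(\lambda_m^\beta+m^{-1/2})$, with $C$ depending on their constants. Indeed, the derivative of $G_{rs}$ is at most $C/\lambda$ in modulus. Hence $|G_{rs}(\lambda)-G_{0,rs}|\le C(\lambda_m^\beta+1/j)$ on $(\lambda_{j-1},\lambda_j]$ for $2\le j\le m$, and the same holds for $j=1$ by boundedness. It remains to square and integrate.
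\end{remark}

\section{Main results}\label{s:main}

Section \ref{s:idea} explains the argument behind the concentration inequality, which is stated in Section \ref{s:stat} together with its consequences for the sparse estimators. Section \ref{s:opt} gives the minimax rates, and Section \ref{s:comp} relates the results to earlier ones.

\subsection{Proof idea}\label{s:idea}

Everything is expressed through the normalized Fourier transforms
\[
Z_{r,j}=G_{0,rr}^{-1/2}\lambda_j^{d_{0,r}}w_{r,j},\qquad Z_r=(Z_{r,1},\dots,Z_{r,m})',
\]
where $w_{r,j}$ is the $r$th coordinate of $w_j$. There are two losses in \eqref{eq:old}, and we remove them separately.

The power $m^{1-2\Delta_2}$ arises when the weights $\lambda_j^{2d_{0,r}}$ and the autocovariance matrix of the sample are bounded one at a time. We bound the covariance matrix of $Z_r$ directly. The normalization perturbs an orthonormal system by a kernel that is homogeneous of degree $-1$, and a classical inequality of Hardy type shows that the covariance matrix has bounded norm when $|d_{0,r}|<\frac12$. Weighted sums of $Z_{r,j}\overline{Z_{s,j}}$ then concentrate as if the terms were independent.

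The fourth root arises when a uniform bound on the fluctuations of the objective function is compared with its quadratic growth. We use no uniform bound. Instead, the fact that the criterion \eqref{eq:dhat} is no larger at $\wh d_r$ than at $d_{0,r}$ is shown to imply
\begin{equation}\label{eq:key}
\frac1m\sum_{j=1}^m\big|e^{(\wh d_r-d_{0,r})\nu_j}Z_{r,j}-Z_{r,j}\big|^2\le C\epsilon_m^2 .
\end{equation}
This requires the concentration of only four fixed weighted sums. By the Cauchy--Schwarz inequality, \eqref{eq:key} controls the effect of $\wh D$ on all entries of $\wh G$ at once, apart from the diagonal factor $\bar\lambda^{\wh D-D_0}$. That factor is the sole source of the logarithm.

\subsection{Statements}\label{s:stat}

We begin with the weighted sums. Put $z_j=j^{2\Delta_2-2}\ind\{\Delta_2>\frac12\}$ and $|t|_z=\sum_{j=1}^m|t_j|z_j$ for $t\in\RR^m$.

\begin{proposition}\label{pr:sum}
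Under Assumptions \ref{as:f} and \ref{as:lin}, let $m\le N/2$, $t\in\RR^m$ and $u\ge1$. For each pair $(r,s)$, with probability at least $1-4e^{-u}$,
\[
\Big|\frac1m\sum_{j=1}^mt_j\big(Z_{r,j}\overline{Z_{s,j}}-\Gamma_{0,rs}\big)\Big|
\le C\Big\{\frac{\|t\|}{\sqrt m}\Big(\sqrt{\frac um}+\omega_m\Big)+\frac um\big(\|t\|_\infty+|t|_z\big)\Big\}.
\]
\end{proposition}

The following concentration inequality is our first main result.

\begin{theorem}\label{th:main}
Under Assumptions \ref{as:f} and \ref{as:lin}, there are constants $c_0\in(0,1)$ and $C_0$, depending only on $\Delta_1,\Delta_2,M,\gamma$, with the following property. If $m\le N/2$, $u\ge1$ and $\epsilon_m\le c_0$, then on an event $\mathcal E$ of probability at least $1-16p^2e^{-u}$,
\begin{equation}\label{eq:main}
\|\wh D-D_0\|_{\max}\le C_0\epsilon_m,\qquad
\|\wh\Gamma-\Gamma_0\|_{\max}\le C_0\epsilon_m,\qquad
\max_r\Big|\log\frac{\wh G_{rr}}{G_{0,rr}}\Big|\le C_0L_m\epsilon_m .
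\end{equation}
If also $L_m\epsilon_m\le1$, then on $\mathcal E$, for all $r,s$,
\begin{equation}\label{eq:entry}
|\wh G_{rs}-G_{0,rs}|\le C\epsilon_m\big\{(G_{0,rr}G_{0,ss})^{1/2}+L_m|G_{0,rs}|\big\}.
\end{equation}
\end{theorem}

By Remarks \ref{re:range} and \ref{re:BDP}, taking $u$ to be a multiple of $\log p$ in \eqref{eq:entry} gives \eqref{eq:new}. The logarithm in \eqref{eq:entry} multiplies only the size of the entry being estimated. This is why $\rho$ can be of order $\epsilon_m$ in the next two propositions.

\begin{proposition}\label{pr:sparse}
Under Assumptions \ref{as:f}--\ref{as:eig}, there is a constant $C_1$ such that the following holds on $\mathcal E$ whenever $L_m\epsilon_m\le c_0$ and $\rho\ge C_1\epsilon_m$. If $\operatorname{s}_a(G_0)\le\kappa$, then $E=T_\rho(\wh G)-G_0$ satisfies
\begin{gather*}
\|E\|_{\max}\le C(\rho+L_m\epsilon_m),\qquad
\|E\|\le C(\kappa\rho^{1-a}+\rho+L_m\epsilon_m),\\
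p^{-1/2}\|E\|_F\le C(\kappa^{1/2}\rho^{1-a/2}+\rho+L_m\epsilon_m).
\end{gather*}
If $\operatorname{s}_a(P_0)\le\kappa$ and $\|P_0\|_1\le M$, the same bounds hold for $E=\wh P^C_\rho-P_0$.
\end{proposition}

\begin{proposition}\label{pr:glasso}
Let $S=\{(r,s):r\ne s,\ P_{0,rs}\ne0\}$. Under Assumptions \ref{as:f}--\ref{as:eig}, there are constants $c_1,C_1$ such that, if $L_m\epsilon_m\le c_0$, $\rho\ge C_1\epsilon_m$ and $|S|^{1/2}\rho\le c_1$, then on $\mathcal E$,
\[
\|\wh P_\rho-P_0\|\le C\big(|S|^{1/2}\rho+L_m\epsilon_m\big),\qquad
\|\wh P_\rho-P_0\|_F\le C\big(|S|^{1/2}\rho+p^{1/2}L_m\epsilon_m\big).
\]
\end{proposition}

\subsection{Minimax rates}\label{s:opt}

Fix $\beta>0$, $M\ge2$, $-\frac12<\Delta_1\le0<\Delta_2<\frac12$, $a\in[0,1)$ and $\iota\in(0,\frac12)$. Let $\mathcal F$ be the class of centered stationary Gaussian series that satisfy \eqref{eq:f} with all $d_{0,r}\in[\Delta_1,\Delta_2]$ and
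\[
M^{-1}I_p\preccurlyeq G(\lambda)\preccurlyeq MI_p,\qquad \|G(\lambda)-G_0\|_{\max}\le M\lambda^\beta,\qquad\lambda\in(0,\pi).
\]
The subclass $\mathcal F_G$ is defined by $\operatorname{s}_a(G_0)\le\kappa$, and the subclass $\mathcal F_P$ by $\operatorname{s}_a(P_0)\le\kappa$ and $\|P_0\|_1\le M$. Both $p\ge2$ and $\kappa$ may depend on $N$. We call $r_N$ the \emph{minimax rate} for a loss over a class if the following two statements hold.
\begin{itemize}
\item For each $\alpha>0$, there are a constant $C_\alpha$ and estimators whose loss exceeds $C_\alpha r_N$ with probability at most $\alpha$, uniformly over the class, for all large $N$.
\item There is $c>0$ such that, for all large $N$, every estimator has loss at least $cr_N$ with probability at least $c$ under some member of the class.
\end{itemize}
Define
\[
\psi=\Big(\frac{\log p}N\Big)^{\beta/(2\beta+1)},\qquad\psi_0=N^{-\beta/(2\beta+1)}.
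\]

\begin{theorem}\label{th:minimax}
Suppose that $\log(p)/N\to0$.
\begin{enumerate}
\item[(i)] The minimax rate for estimating $G_0$ over $\mathcal F$ in the maximum norm is $\psi\log(1/\psi)$.
\item[(ii)] Suppose in addition that
\begin{equation}\label{eq:kappa}
2\le\kappa\psi^{-a}\le\min\{\psi^{-1},\,p^{1/2-\iota}\}.
\end{equation}
Then the minimax rates for $G_0$ over $\mathcal F_G$, and for $P_0$ over $\mathcal F_P$, are
\begin{align*}
&\psi\log(1/\psi)&&\text{in the norm }\|\cdot\|_{\max},\\
&\kappa\psi^{1-a}+\psi\log(1/\psi)&&\text{in the norm }\|\cdot\|,\\
&\kappa^{1/2}\psi^{1-a/2}+\psi_0\log N&&\text{in the norm }p^{-1/2}\|\cdot\|_F .
\end{align*}
\end{enumerate}
\end{theorem}

With $m=\lceil\psi^{-2}\log p\rceil$, the rate in (i) is attained by $\wh G$. With $\rho$ a multiple of $\psi$, the first two rates in (ii) are attained by $T_\rho(\wh G)$ and $\wh P_\rho^C$. For the third rate, the scales are estimated from fewer frequencies. Let $\wt W_{rr}^2$ be the estimator $\wh G_{rr}$ computed with $m_0=\lceil\psi_0^{-2}\rceil$ frequencies and projected on $[1/M,M]$. Thresholding and CLIME are then applied to $\wt W\wh\Gamma\wt W$ in place of $\wh G$.

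\begin{remark}
The lower bounds for the terms containing $\kappa$ are proved with $D_0=0$, and those for the other terms with diagonal $G_0$. In the spectral norm, unknown memory parameters thus leave the rate unchanged once $\kappa\psi^{-a}\ge\log(1/\psi)$, and they determine it for sparser matrices. The bound $\kappa\psi^{-a}\le\psi^{-1}$ in \eqref{eq:kappa} only says that the spectral rate is bounded. The condition $\log(p)/N\to0$ is necessary for uniform consistency in (i), by Lemma \ref{le:scale}(i) with a constant $h$.
\end{remark}

\subsection{Comparison to existing results}\label{s:comp}

\textit{\citet{BDP}:} In their Proposition 3.5, the error level $\delta$ is at least a multiple of $\log(N)\nu_1^{1/2}$, where $\nu_1$ is the level in their Proposition 3.2. This is \eqref{eq:old}. Take for example $\beta=2$ and $[\Delta_1,\Delta_2]=[0,0.4]$, and ignore logarithms. The best choice of $m$ gives $N^{-1/21}$ in \eqref{eq:old} and $N^{-2/5}$ in \eqref{eq:new}. The first exponent tends to zero as $\Delta_2\uparrow\frac12$, whereas the second does not change. Their bound for thresholding is of order at least $\kappa\delta^{1-a}$, so the logarithm multiplies the sparsity. Their bound for the graphical estimator requires $(p+|S|)^{1/2}\delta$ to be bounded, which forces $p=O(m^{1/2})$. The conditions of Proposition \ref{pr:glasso} involve $p$ only through $\log p$.

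\textit{Short-range dependence:} \citet{Sun} obtain the stochastic error $\sqrt{\log(p)/m}$ for Gaussian series with $D_0=0$ known. Theorem \ref{th:main} shows that the coherences keep this accuracy when $D_0$ is unknown. Like that paper, we rely on the Hanson--Wright inequality. \citet{WSZ} allow nonlinear series and finitely many moments, which we do not, but they require summable autocovariances.

\textit{Univariate theory:} The analysis of \eqref{eq:dhat} through weighted sums of the normalized periodogram is classical; see \citet{RobinsonLW}, \citet{DGH} and \citet{GK}. The factor $\log(N/m)$ for $\wh G$ is known from limit theorems in fixed dimension \citep{BKP}. \citet{CHL} bound the condition number of the correlation matrix of the Fourier transforms by a power of $\log N$. Our Lemma \ref{le:cov} concerns only the largest eigenvalue, but it has no logarithm. Lemma \ref{le:bias} is a mean-square version, without derivatives, of the bias bounds of \citet{RobinsonLP} and \citet{Velasco}.

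\textit{Lower bounds:} The perturbation in Lemma \ref{le:scale} is a smooth variant of the one used by \citet{GRS97} for a single memory parameter. The sparse prior in Lemma \ref{le:sparse} is that of \citet{CaiZhou} and \citet{CLZ} for independent observations. We transfer it to time series through Lemma \ref{le:red}. We also randomize its diagonal, so that the spectral rate only has to be bounded; the corresponding condition in \citet{CLZ} makes it $o(1/\log p)$.

\section{The choice of the number of frequencies}\label{s:choice}

The best $m$ depends on the unknown smoothness. It can be selected by the method of \citet{Lepski}, which \citet{GRS00} applied to a single memory parameter. For matrices $A,B$ with positive diagonals and coherence matrices $\Gamma^A,\Gamma^B$, define the metric
\[
\varrho_m(A,B)=\|\Gamma^A-\Gamma^B\|_{\max}+L_m^{-1}\max_r|\log(A_{rr}/B_{rr})|,
\]
and set $\varrho_m=\infty$ if a diagonal entry vanishes. Fix $K\ge\max\{9c_0^{-2},12C_0\}$, let $\mathcal M$ be the set of powers of two in $[Ku,N/2]$, and write $\wh G^{(m)}$ for $\wh G$ computed with $m$ frequencies. Let $\wh m$ be the largest $m\in\mathcal M$ such that
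\[
\varrho_l(\wh G^{(m)},\wh G^{(l)})\le K\sqrt{u/l}\qquad\text{for all }l\in\mathcal M,\ l<m .
\]

\begin{proposition}\label{pr:adapt}
Let Assumptions \ref{as:f} and \ref{as:lin} hold with $\Delta_2<\frac12$, let $u\ge1$, and let $m_*\in\mathcal M$ satisfy $m_*\omega_{m_*}^2\le u$. Then, with probability at least $1-16p^2e^{-u}\log_2N$,
\[
\varrho_{m_*}(\wh G^{(\wh m)},G_0)\le2K\sqrt{u/m_*}.
\]
\end{proposition}

Suppose that $p\ge\log N$ and $\log(p)/N\to0$, and let $u$ be a large multiple of $\log p$. Over $\mathcal F$ one can take $m_*$ of order $\psi^{-2}\log p$. The coherences of $\wh G^{(\wh m)}$ then have error $O(\psi)$, and the logarithms of its diagonal entries have error $O(\psi\log(1/\psi))$. Hence $\wh G^{(\wh m)}$ attains the rate of Theorem \ref{th:minimax}(i) for every $\beta>0$, without knowledge of $\beta$.

\section{Conclusions}\label{s:concl}

In the stationary range, the strength of the memory affects only the constants in high-dimensional local Whittle estimation. What changes the rate is that the memory is unknown. This adds a logarithmic factor to the error in the scales, leaves the coherences unaffected, and cannot be avoided by any estimator.

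Several questions remain. The lower bounds cover stationary series and precision matrices with bounded $\|P_0\|_1$, and we do not claim that the nonstationary term in \eqref{eq:eps} or the bounds of Proposition \ref{pr:glasso} are minimax. The tuning constants depend on $\Delta_1,\Delta_2,M,\gamma$ and would have to be calibrated in practice. Finally, the distribution of the series enters Theorem \ref{th:main} only through Proposition \ref{pr:sum}, which is the statement to extend for heavy-tailed or nonlinear series.

\appendix

\section{Proofs of the main results}\label{a:main}

We use the Hanson--Wright inequality \citep[Theorem 1.1]{RV} in the following form. If $\xi$ has independent centered coordinates whose sub-Gaussian norms, as in Assumption \ref{as:lin}, are at most $\gamma$, and $A$ is a real matrix, then
\begin{equation}\label{eq:HW}
\Prob\big(|\xi'A\xi-\E\xi'A\xi|>C\gamma^2(\|A\|_F\sqrt u+\|A\|u)\big)\le2e^{-u},\qquad u>0,
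\end{equation}
with an absolute constant $C$. For complex $A$, the same holds with $2C$ and $4e^{-u}$, because neither norm increases on passing to $\Re A$ or $\Im A$.

\begin{proof}[Proof of Proposition \ref{pr:sum}]
\textit{Probabilistic part:} Each $w_j$ is a linear combination of $Y_2,\dots,Y_N$; see the beginning of Appendix \ref{a:tech}. Hence $Z_r=V_r\xi$, where $\xi$ is a finite or countable family of independent standardized sub-Gaussian variables, the same for all $r$, and the rows of $V_r$ are square summable. With $T=\diag(t_1,\dots,t_m)$,
\[
\sum_jt_jZ_{r,j}\overline{Z_{s,j}}=\xi'A\xi,\qquad A=V_s^*TV_r .
\]
Inequality \eqref{eq:HW} applies also when $\xi$ is countable. Indeed, restricting $A$ to finitely many coordinates does not increase its norms, and the restricted forms converge in $L^1$ because the truncated $Z_{r,j}$ converge in $L^2$.

Write $|T|=\diag(|t_j|)$, $J=\diag(\operatorname{sign}t_j)$ and $B_r=|T|^{1/2}V_rV_r^*|T|^{1/2}$. Since $V_rV_r^*=\E Z_rZ_r^*$, Lemma \ref{le:cov} gives $0\preccurlyeq B_r\preccurlyeq C|T|+|T|^{1/2}S_r|T|^{1/2}$. The last matrix is positive semidefinite with trace at most $C|t|_z$. The spectral and Frobenius norms are monotone on positive semidefinite matrices and are bounded there by the trace. Therefore
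\[
\|B_r\|\le C(\|t\|_\infty+|t|_z),\qquad\|B_r\|_F\le C(\|t\|+|t|_z).
\]
Moreover, $\|A\|^2\le\|B_r\|\|B_s\|$ and $\|A\|_F^2=\tr(JB_sJB_r)\le\|B_r\|_F\|B_s\|_F$. Thus, with probability at least $1-4e^{-u}$,
\[
|\xi'A\xi-\E\xi'A\xi|\le C\{\|t\|\sqrt u+u(\|t\|_\infty+|t|_z)\}.
\]

\textit{Deterministic part:} By Lemma \ref{le:bias} and the Cauchy--Schwarz inequality,
\[
\sum_j|t_j|\,\big|\E Z_{r,j}\overline{Z_{s,j}}-\Gamma_{0,rs}\big|\le C\{\|t\|(1+\sqrt m\,\omega_m)+|t|_z\}.
\]
Adding the two bounds and dividing by $m$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Write $\epsilon=\epsilon_m$ and take $c_0\le\frac13$, so that $m\ge9$. We have $\nu_j=\log j-m^{-1}\log m!$ and $(m/e)^m\le m!\le m^m$. Consequently,
\begin{equation}\label{eq:nu}
\sum_j\nu_j=0,\qquad\log\frac jm\le\nu_j\le1+\log\frac jm,\qquad|\log\bar\lambda|\le L_m .
\end{equation}
In particular $|\nu_j|\le\ell_j:=1+\log(m/j)$. Comparison with integrals gives $m^{-1}\sum_j\ell_j^2\le5$ and $\sum_j\ell_jz_j\le Cm^{2\Delta_2-1}$.

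\textit{The event $\mathcal E$:} If $|t_j|\le\min\{\ell_j,1/\epsilon\}$ for all $j$, the bound in Proposition \ref{pr:sum} is at most $C\epsilon$, because $u/m\le\epsilon^2$ and $um^{2\Delta_2-2}\le\epsilon$. We apply this to $t_j=1$ for all pairs $(r,s)$, and for $r=s$ to the three sequences
\[
t_j^{(1)}=\max\{\nu_j,-1/\epsilon\},\qquad t_j^{(2)}=\epsilon^{-1}\ind\{\nu_j<-1/\epsilon\},\qquad t_j^{(3)}=\ind\{j\le m/8\}.
\]
Let $\mathcal E$ be the event that these $p^2+3p\le4p^2$ inequalities hold. Its probability is at least $1-16p^2e^{-u}$. Both $t_j^{(1)}-\nu_j$ and $t_j^{(2)}$ lie in $[0,\epsilon\nu_j^2]$, so the averages of $t^{(1)}$ and $t^{(2)}$ lie in $[0,5\epsilon]$. The average of $t^{(3)}$ is at least $\frac1{16}$. Since $\Gamma_{0,rr}=1$, for $c_0$ small we have on $\mathcal E$, for all $r,s$,
\begin{gather}
\Big|\frac1m\sum_jZ_{r,j}\overline{Z_{s,j}}-\Gamma_{0,rs}\Big|\le C\epsilon,\label{eq:E0}\\
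\Big|\frac1m\sum_jt_j^{(k)}|Z_{r,j}|^2\Big|\le C\epsilon\quad(k=1,2),\qquad
\frac1m\sum_{j\le m/8}|Z_{r,j}|^2\ge\frac1{32}.\label{eq:E1}
\end{gather}
The rest of the proof is deterministic.

\textit{Memory parameters:} Put $\wh\eta_r=\wh d_r-d_{0,r}$ and
\[
F_r(\eta)=\frac1m\sum_je^{2\eta\nu_j}|Z_{r,j}|^2,\qquad H_r(\eta)=\frac1m\sum_j(e^{\eta\nu_j}-1)^2|Z_{r,j}|^2 .
\]
The criterion \eqref{eq:dhat} at $d_{0,r}+\eta$ equals $G_{0,rr}\bar\lambda^{-2d_{0,r}}F_r(\eta)$. Hence $F_r(\wh\eta_r)\le F_r(0)$. For every real $\eta$,
\begin{equation}\label{eq:clip}
1-e^{\eta\nu_j}\le-\eta t_j^{(1)}+\epsilon t_j^{(2)}.
\end{equation}
If $\nu_j\ge-1/\epsilon$, this is the inequality $1-e^x\le-x$. Otherwise the right-hand side is $\eta/\epsilon+1$, while the left-hand side is at most $1$ for $\eta\ge0$ and at most $-\eta\nu_j\le\eta/\epsilon$ for $\eta<0$.

Now use the identity $e^{2x}-1=(e^x-1)^2-2(1-e^x)$. Whenever $F_r(\eta)\le F_r(0)$, it gives, together with \eqref{eq:clip} and \eqref{eq:E1},
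\begin{equation}\label{eq:Hup}
H_r(\eta)\le\frac2m\sum_j(1-e^{\eta\nu_j})|Z_{r,j}|^2\le C\epsilon(|\eta|+\epsilon).
\end{equation}
For $j\le m/8$, \eqref{eq:nu} gives $\nu_j\le-1$, so that $|e^{\eta\nu_j}-1|\ge1-e^{-|\eta|}\ge|\eta|/2$ when $|\eta|\le1$. By \eqref{eq:E1},
\begin{equation}\label{eq:Hlow}
H_r(\eta)\ge\eta^2/128,\qquad|\eta|\le1 .
\end{equation}
Let $\eta$ be the projection of $\wh\eta_r$ on $[-1,1]$. As $F_r$ is convex, $F_r(\eta)\le F_r(0)$. Then \eqref{eq:Hup} and \eqref{eq:Hlow} yield $|\eta|\le C\epsilon$. For $c_0$ small this is less than one, so $\eta=\wh\eta_r$. We have proved the first bound in \eqref{eq:main}. Inserting it in \eqref{eq:Hup} gives $H_r(\wh\eta_r)\le C\epsilon^2$, which is \eqref{eq:key}.

\textit{Coherences and scales:} Let $A_{rs}=m^{-1}\sum_je^{(\wh\eta_r+\wh\eta_s)\nu_j}Z_{r,j}\overline{Z_{s,j}}$. By the Cauchy--Schwarz inequality,
\[
\Big|A_{rs}-\frac1m\sum_jZ_{r,j}\overline{Z_{s,j}}\Big|
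\le\{H_r(\wh\eta_r)F_s(\wh\eta_s)\}^{1/2}+\{F_r(0)H_s(\wh\eta_s)\}^{1/2}\le C\epsilon,
\]
because $F_s(\wh\eta_s)\le F_s(0)\le C$ by \eqref{eq:E0}. Hence $\|A-\Gamma_0\|_{\max}\le C\epsilon$, and $A_{rr}\ge\frac12$ for $c_0$ small. Since $\lambda_j=\bar\lambda e^{\nu_j}$,
\[
\wh G_{rs}=(G_{0,rr}G_{0,ss})^{1/2}\,\bar\lambda^{\wh\eta_r+\wh\eta_s}A_{rs}.
\]
Thus $\wh\Gamma_{rs}=A_{rs}(A_{rr}A_{ss})^{-1/2}$ and $\log(\wh G_{rr}/G_{0,rr})=2\wh\eta_r\log\bar\lambda+\log A_{rr}$. With $|\Gamma_{0,rs}|\le1$ and \eqref{eq:nu}, the other two bounds in \eqref{eq:main} follow.

Finally, put $U=\wh WW_0^{-1}$. If $L_m\epsilon\le1$, then \eqref{eq:main} implies
\begin{equation}\label{eq:U}
\|U-I_p\|+\|U^{-1}-I_p\|\le CL_m\epsilon\le C .
\end{equation}
The identity $\wh G=U\{G_0+W_0(\wh\Gamma-\Gamma_0)W_0\}U$ now gives \eqref{eq:entry}.
\end{proof}

The next lemma applies the arguments of \citet{BL} and \citet{CLL} to a rescaled target.

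\begin{lemma}\label{le:det}
Let Assumption \ref{as:eig} hold and $\|\wh\Gamma-\Gamma_0\|_{\max}\le\delta$. Let $U$ be diagonal with entries in $[1/R,R]$, and put $\wt G=UW_0\wh\Gamma W_0U$. There are $C_1,C$, depending only on $M$ and $R$, such that for $\rho\ge C_1\delta$ and $\operatorname{s}_a(G_0)\le\kappa$, the matrix $E=T_\rho(\wt G)-G_0$ satisfies
\begin{gather*}
\|E\|_{\max}\le C(\rho+\|U-I_p\|),\qquad\|E\|\le C(\kappa\rho^{1-a}+\rho+\|U-I_p\|),\\
\|E\|_F^2\le C(p\kappa\rho^{2-a}+p\rho^2+\|U-I_p\|_F^2).
\end{gather*}
If instead $\operatorname{s}_a(P_0)\le\kappa$ and $\|P_0\|_1\le M$, the same holds for $E=\wt P-P_0$, where $\wt P$ is the CLIME estimator computed from $\wt G$.
\end{lemma}

\begin{proof}
Put $G^\circ=UG_0U$ and $P^\circ=U^{-1}P_0U^{-1}=(G^\circ)^{-1}$. Then $\|\wt G-G^\circ\|_{\max}\le C\delta$. The rescaling changes $\operatorname{s}_a$ and $\|\cdot\|_1$ by at most a factor $R^2$. In the spectral norm and in the Frobenius norm, $G^\circ-G_0$ and $P^\circ-P_0$ are bounded by $C$ times the same norm of $U-I_p$. A Hermitian matrix $B$ satisfies $\|B\|_{\max}\le\|B\|\le\|B\|_1$ and $\|B\|_F^2\le p\|B\|_{\max}\|B\|_1$. It therefore suffices to prove
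\begin{equation}\label{eq:B}
\|B\|_{\max}\le C\rho,\qquad\|B\|_1\le C(\rho+\kappa\rho^{1-a})
\end{equation}
for $B=T_\rho(\wt G)-G^\circ$ and for $B=\wt P-P^\circ$.

\textit{Thresholding:} For $C_1$ large, $\|\wt G-G^\circ\|_{\max}\le\rho/2$. An entry that is kept has $|G^\circ_{rs}|\ge\rho/2$ and error at most $\rho/2$. An entry that is removed has error $|G^\circ_{rs}|\le3\rho/2$. In both cases $|B_{rs}|\le2\min\{|G^\circ_{rs}|,\rho\}$. Since $\min\{x,\rho\}\le x^a\rho^{1-a}$, \eqref{eq:B} follows.

\textit{CLIME:} We have $\|\wt GP^\circ-I_p\|_{\max}\le C\delta\|P^\circ\|_1\le\rho$, so $P^\circ$ is feasible. The program separates over columns. Hence its solution $\wt\Omega$ satisfies $\sum_r|\wt\Omega_{rs}|\le\sum_r|P^\circ_{rs}|$ for each $s$. The identity
\[
\wt\Omega-P^\circ=P^\circ\{(G^\circ-\wt G)\wt\Omega+(\wt G\wt\Omega-I_p)\}
\]
then gives $\|\wt\Omega-P^\circ\|_{\max}\le\tau:=2\|P^\circ\|_1\rho\le C\rho$. Symmetrization preserves this bound and does not increase the modulus of any entry. From $|B_{rs}|\le\tau$ and the triangle inequality,
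\[
|B_{rs}|\le|\wt P_{rs}|-|P^\circ_{rs}|+2\min\{|P^\circ_{rs}|,\tau\}.
\]
Summation over $r$ yields $\sum_r|B_{rs}|\le2\sum_r\min\{|P^\circ_{rs}|,\tau\}$, and \eqref{eq:B} follows as before.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:sparse}]
Apply Lemma \ref{le:det} with $\delta=C_0\epsilon_m$ and $U=\wh WW_0^{-1}$, so that $\wt G=\wh G$, and use \eqref{eq:U}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:glasso}]
We rescale the problem and then follow \citet{Rothman}. A matrix $P$ minimizes the penalized criterion if and only if $V=\wh WP\wh W$ minimizes
\[
Q(V)=\tr(\wh\Gamma V)-\log\det V+\sum_{r\ne s}\rho_{rs}|V_{rs}|,\qquad\rho_{rs}=\rho/(\wh W_{rr}\wh W_{ss}).
\]
By \eqref{eq:main} and \eqref{eq:U}, $\|\wh\Gamma-\Gamma_0\|_{\max}\le\rho_{rs}\le C\rho$ for $C_1$ large. Let $V_0=\Gamma_0^{-1}$, whose off-diagonal support is $S$. The eigenvalues of $\Gamma_0$ lie in $[M^{-2},M^2]$. If $H$ is Hermitian with $\|H\|_F\le1/(2M^2)$, the eigenvalues $\mu_k$ of $\Gamma_0^{1/2}H\Gamma_0^{1/2}$ lie in $[-\frac12,\frac12]$, and
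\[
\tr(\Gamma_0H)-\log\det(V_0+H)+\log\det V_0=\sum_k\{\mu_k-\log(1+\mu_k)\}\ge\frac14\sum_k\mu_k^2\ge c\|H\|_F^2 .
\]
The diagonal of $\wh\Gamma-\Gamma_0$ vanishes, so $|\tr((\wh\Gamma-\Gamma_0)H)|\le\sum_{r\ne s}\rho_{rs}|H_{rs}|$. Outside $S$, these terms are offset by the increase of the penalty. Hence
\[
Q(V_0+H)-Q(V_0)\ge c\|H\|_F^2-2\sum_{(r,s)\in S}\rho_{rs}|H_{rs}|\ge c\|H\|_F^2-C\rho|S|^{1/2}\|H\|_F .
\]
This is positive when $(C/c)\rho|S|^{1/2}<\|H\|_F\le1/(2M^2)$, a nonempty range for $c_1$ small. By strict convexity, $Q$ has a unique minimizer $\wh V$, and $\|\wh V-V_0\|_F\le C\rho|S|^{1/2}$. The claims follow from \eqref{eq:U} and
\[
\wh P_\rho-P_0=\wh W^{-1}(\wh V-V_0)\wh W^{-1}+(U^{-1}P_0U^{-1}-P_0).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:minimax}]
\textit{Upper bounds:} Members of $\mathcal F$ satisfy Assumptions \ref{as:f}--\ref{as:eig} with $M^2$ in place of $M$, and $\omega_m\le C(m/N)^\beta$. Put
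\begin{equation}\label{eq:h}
h=(\log(p)/N)^{1/(2\beta+1)},\qquad\text{so that}\qquad\psi=h^\beta,\quad Nh=\psi^{-2}\log p .
\end{equation}
Take $m=\lceil Nh\rceil$, and let $u$ be a multiple of $\log p$ so large that $16p^2e^{-u}\le\alpha/2$ for all $p\ge2$. Constants may now depend on $\alpha$. For large $N$ we have $\epsilon_m\le C\psi$ and $L_m\le C\log(1/\psi)$, and so $L_m\epsilon_m\to0$. Then \eqref{eq:entry} gives the upper bound in (i). Proposition \ref{pr:sparse}, with $\rho$ a large multiple of $\psi$, gives the first two upper bounds in (ii).

For the third, let $U=\wt WW_0^{-1}$ with $\wt W$ from Section \ref{s:opt}. Its entries lie in $[1/M,M]$. Apply Theorem \ref{th:main} to the $r$th component alone, with $m_0$ frequencies. For $1\le v\le c\psi_0^{-2}$ we have $\epsilon_{m_0}(v)\le C\psi_0\sqrt v\le c_0$. The projection on $[1/M,M]$ does not increase the error, so for these $v$,
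\[
\Prob\big(|U_{rr}-1|>C\sqrt v\,\psi_0\log N\big)\le16e^{-v}.
\]
Integrating and using the boundedness of $U_{rr}$ gives
\[
\E(U_{rr}-1)^2\le C(\psi_0\log N)^2+Ce^{-c/\psi_0^2}\le C(\psi_0\log N)^2 .
\]
By Markov's inequality, $\|U-I_p\|_F^2\le Cp(\psi_0\log N)^2$ with probability at least $1-\alpha/2$. Lemma \ref{le:det} now gives the third bound, since $\psi^2\le\kappa\psi^{2-a}$ by \eqref{eq:kappa}.

\textit{Lower bounds:} Lemma \ref{le:scale}(i) with $h$ from \eqref{eq:h} gives the term $\psi\log(1/\psi)$ in the maximum norm, and hence in the spectral norm. Lemma \ref{le:scale}(ii) with $h=N^{-1/(2\beta+1)}$ gives the term $\psi_0\log N$. Lemma \ref{le:sparse} gives the terms containing $\kappa$. The larger of two terms is at least half their sum.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:adapt}]
The quantity $m\omega_m^2=\frac N{2\pi}\max_{r,s}\int_0^{\lambda_m}|\Gamma_{rs}(\lambda)-\Gamma_{0,rs}|^2d\lambda$ is nondecreasing in $m$. Hence $\epsilon_l\le3\sqrt{u/l}\le c_0$ for all $l\in\mathcal M$ with $l\le m_*$. By Theorem \ref{th:main} and a union bound, with the stated probability,
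\[
\varrho_l(\wh G^{(l)},G_0)\le2C_0\epsilon_l\le\tfrac12K\sqrt{u/l}\qquad\text{for all such }l.
\]
Since $\varrho_l\le\varrho_{m_*}$ for $l\le m_*$, the triangle inequality shows that $m_*$ satisfies the condition defining $\wh m$. Thus $\wh m\ge m_*$ and $\varrho_{m_*}(\wh G^{(\wh m)},\wh G^{(m_*)})\le K\sqrt{u/m_*}$. One more application of the triangle inequality finishes the proof.
\end{proof}

\section{Technical results on the Fourier transforms}\label{a:tech}

Only Assumption \ref{as:f} and $m\le N/2$ are used in this appendix. The functions
\[
\phi_j(\lambda)=(2\pi N)^{-1/2}\sum_{n=1}^Ne^{in(\lambda-\lambda_j)},\qquad j=1,\dots,N,
\]
are orthonormal in $L^2(-\pi,\pi)$, and $\sum_{j=1}^N|\phi_j(\lambda)|^2=N/(2\pi)$ by Parseval's identity. Suppose that $\sum_{n=1}^N\alpha_n=0$ and put $\bar\alpha_n=\sum_{k=n}^N\alpha_k$. Summation by parts gives
\[
\sum_{n=1}^N\alpha_nX_n=\sum_{n=2}^N\bar\alpha_nY_n,\qquad
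\sum_{n=1}^N\alpha_ne^{in\lambda}=(1-e^{-i\lambda})\sum_{n=2}^N\bar\alpha_ne^{in\lambda}.
\]
This applies to $\alpha_n=e^{-in\lambda_j}$, $1\le j\le m$. So \eqref{eq:incr} yields $\E w_jw_k^*=\int\phi_j\overline{\phi_k}f_X$, as in the stationary case. With $\Gamma(-\lambda)=\overline{\Gamma(\lambda)}$, we obtain
\begin{equation}\label{eq:cov}
\E Z_{r,j}\overline{Z_{s,k}}=\int_{-\pi}^\pi\chi_{r,j}(\lambda)\overline{\chi_{s,k}(\lambda)}\,\Gamma_{rs}(\lambda)\,d\lambda,\qquad
\chi_{r,j}(\lambda)=\Big(\frac{\lambda_j}{|\lambda|}\Big)^{d_{0,r}}\phi_j(\lambda).
\end{equation}
Here $|\Gamma_{rs}(\lambda)|\le M$, because $\Gamma(\lambda)$ is positive semidefinite with diagonal entries at most $M$.

Throughout, $x=N|\lambda|/(2\pi)$. Let $\delta_j(\lambda)$ be the distance from $\lambda$ to $\lambda_j$ on the circle $\RR/2\pi\ZZ$. Since $\lambda_j\le\pi$, we have $\delta_j(\lambda)\ge\big||\lambda|-\lambda_j\big|$. Therefore
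\begin{equation}\label{eq:phi}
|\phi_j(\lambda)|^2=\frac{\sin^2(\pi x)}{2\pi N\sin^2((\lambda-\lambda_j)/2)}\le\frac{\pi\sin^2(\pi x)}{2N\delta_j(\lambda)^2}\le N\frac{\sin^2(\pi x)}{(x-j)^2}.
\end{equation}
If $y\ge1$, $\theta\in[0,1]$ and $-1\le d\le\theta$, then $|y^d-1|\le y^\theta(1-1/y)$. We use this with $y=j/x$ and $\theta=\Delta_2$ when $x\le j$, and with $y=x/j$ and $\theta=-\Delta_1$ when $x>j$. Together with \eqref{eq:phi}, it gives
\begin{equation}\label{eq:chi}
|\chi_{r,j}(\lambda)-\phi_j(\lambda)|\le\sqrt N\,|\sin\pi x|\,k_j(x),\qquad
k_j(x)=\begin{cases}j^{-1}(j/x)^{\Delta_2},&x\le j,\\ x^{-1}(x/j)^{-\Delta_1},&x>j.\end{cases}
\end{equation}
The integral $\int_0^\infty\sin^2(\pi x)x^{-2\Delta_2}dx$ is finite for $\frac12<\Delta_2<1$. Using this, and direct integration in the remaining cases, we find
\begin{equation}\label{eq:kint}
\int_0^j\sin^2(\pi x)k_j(x)^2dx\le\begin{cases}C/j,&\Delta_2<\frac12,\\ Cz_j,&\Delta_2>\frac12,\end{cases}
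\qquad\int_j^\infty k_j(x)^2dx\le\frac Cj .
\end{equation}

\subsection{Bound on the covariance matrix}

\begin{lemma}\label{le:cov}
For each $r$, $\E Z_rZ_r^*\preccurlyeq CI_m+S_r$, where $S_r$ is positive semidefinite with $S_{r,jj}\le Cz_j$. In particular, $\|\E Z_rZ_r^*\|\le C$ if $\Delta_2<\frac12$.
\end{lemma}

\begin{proof}
Write $\chi_{r,j}=\phi_j+\chi_j^{(1)}+\chi_j^{(2)}$, where $\chi_j^{(2)}=(\chi_{r,j}-\phi_j)\ind\{x\le j\}$ if $\Delta_2>\frac12$ and $\chi_j^{(2)}=0$ otherwise. For $v\in\mathbb C^m$, \eqref{eq:cov} and orthonormality give
\[
v^*\E Z_rZ_r^*v\le3M\Big\{\|v\|^2+\int\Big|\sum_j\overline{v_j}\chi_j^{(1)}\Big|^2+\int\Big|\sum_j\overline{v_j}\chi_j^{(2)}\Big|^2\Big\}.
\]
The last summand is $v^*S_rv$ with $S_{r,jk}=3M\int\chi_j^{(2)}\overline{\chi_k^{(2)}}$. By \eqref{eq:chi} and \eqref{eq:kint}, $S_{r,jj}\le Cz_j$.

For the middle summand, put $\theta=\max\{-\Delta_1,\Delta_2\ind\{\Delta_2<\frac12\}\}<\frac12$ and
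\[
k(x,y)=\min\{x,y\}^{-\theta}\max\{x,y\}^{\theta-1},\qquad x,y>0 .
\]
By \eqref{eq:chi}, $|\chi_j^{(1)}(\lambda)|\le\sqrt N\,k(x,j)$. The kernel $k$ is nonincreasing in $y$, so
\[
\Big|\sum_j\overline{v_j}\chi_j^{(1)}(\lambda)\Big|\le\sqrt N\int_0^mk(x,y)\,|v_{\lceil y\rceil}|\,dy .
\]
A nonnegative kernel that is homogeneous of degree $-1$ defines an operator on $L^2(0,\infty)$ of norm at most $\int_0^\infty k(1,y)y^{-1/2}dy$ \citep[Theorem 319]{HLP}. Here that integral equals $4/(1-2\theta)$. Since $d\lambda=2\pi\,dx/N$ on each half of $(-\pi,\pi)$, the middle summand is at most $C\|v\|^2$.
\end{proof}

\subsection{Bound on the bias}

\begin{lemma}\label{le:bias}
For each $(r,s)$, there are $b_1,\dots,b_m\ge0$ with $\sum_jb_j^2\le C(1+m\omega_m^2)$ such that
$|\E Z_{r,j}\overline{Z_{s,j}}-\Gamma_{0,rs}|\le b_j+Cz_j$ for all $j\le m$.
\end{lemma}

\begin{proof}
By \eqref{eq:cov}, $\E Z_{r,j}\overline{Z_{s,j}}-\Gamma_{0,rs}$ equals
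\[
\int_{-\pi}^\pi(\chi_{r,j}\overline{\chi_{s,j}}-|\phi_j|^2)\Gamma_{rs}
+\int_{(-\pi,\pi)\setminus(0,\lambda_m)}|\phi_j|^2(\Gamma_{rs}-\Gamma_{0,rs})
+\int_0^{\lambda_m}|\phi_j|^2(\Gamma_{rs}-\Gamma_{0,rs}).
\]
Denote the three terms by $R_{1,j},R_{2,j},R_{3,j}$. By \eqref{eq:phi} and \eqref{eq:chi},
\[
|R_{1,j}|\le C\int_0^\infty\sin^2(\pi x)\Big\{k_j(x)^2+\frac{k_j(x)}{|x-j|}\Big\}dx .
\]
Outside $[j/2,2j]$ we have $|x-j|^{-1}\le2k_j(x)$. Inside we have $k_j(x)\le2/j$, and $\sin^2(\pi x)/|x-j|$ has integral at most $C\log(2j)$ there. With \eqref{eq:kint}, this gives $|R_{1,j}|\le C\log(2j)/j+Cz_j$, and the sequence $\log(2j)/j$ is square summable.

Outside $(0,\lambda_m)$, $\delta_j(\lambda)\ge2\pi\min\{j,m-j\}/N$. The middle bound in \eqref{eq:phi} and $\int|\phi_j|^2=1$ therefore give $|R_{2,j}|\le C/(1+\min\{j,m-j\})$. Hence $\sum_j|R_{2,j}|^2\le C$.

Finally, by the Cauchy--Schwarz inequality and $\int|\phi_j|^2=1$,
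\[
\sum_j|R_{3,j}|^2\le\int_0^{\lambda_m}\sum_j|\phi_j|^2\,|\Gamma_{rs}-\Gamma_{0,rs}|^2\le\frac N{2\pi}\lambda_m\omega_m^2=m\omega_m^2 .
\]
It remains to take $b_j=C\log(2j)/j+|R_{2,j}|+|R_{3,j}|$.
\end{proof}

\section{Lower bounds and their proofs}\label{a:lower}

For an even real function $g$, let $\mathcal T(g)$ be the $N\times N$ matrix with entries $(2\pi)^{-1}\int_{-\pi}^\pi e^{i(k-l)\lambda}g(\lambda)d\lambda$. If $g$ is a spectral density, this is the covariance matrix of the sample divided by $\sqrt{2\pi}$. We use the following standard facts, in which $\operatorname{KL}$ is the Kullback--Leibler divergence.
\begin{enumerate}
\item[(F1)] If $B$ is symmetric and $B\succcurlyeq-\frac12I$, then $\operatorname{KL}(\mathcal N(0,I+B),\mathcal N(0,I))\le\frac12\|B\|_F^2$. This follows from $x-\log(1+x)\le x^2$ for $x\ge-\frac12$.
\item[(F2)] The total variation distance is at most $(\operatorname{KL}/2)^{1/2}$ and at most $(\chi^2)^{1/2}/2$.
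\item[(F3)] Let the parameters of $\Prob_0,\dots,\Prob_p$, $p\ge2$, be at mutual distances at least $2\delta$, and let $\operatorname{KL}(\Prob_r,\Prob_0)\le\log(p)/16$ for all $r$. Then every estimator has error at least $\delta$ with probability at least $\frac14$ under some $\Prob_r$ \citep[Theorem 2.5]{Tsybakov}.
\item[(F4)] (Assouad's argument.) Let a prior contain independent fair bits $\tau_1,\dots,\tau_l$. Suppose that, for each $r$, the laws of the data given $\tau_r=0$ and given $\tau_r=1$ are within $\frac12$ in total variation. Then any guess gets each bit wrong with probability at least $\frac14$. As the number of errors is at most $l$, it is at least $l/8$ with probability at least $\frac18$.
\end{enumerate}
We also use the following consequence of convexity in $\theta$:
\begin{equation}\label{eq:elem}
y^\theta-1\le(\theta/\theta_1)\,y^{\theta_1},\qquad y\ge1,\quad0<\theta\le\theta_1 .
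\end{equation}
The spectral densities constructed below also satisfy the derivative condition in \eqref{eq:BDPsmooth}. Imposing that condition would thus not change the minimax rates.

\subsection{The cost of unknown memory parameters}

Let $\mathcal F_{\rm diag}$ consist of the members of $\mathcal F$ with independent components. It is contained in both $\mathcal F_G$ and $\mathcal F_P$.

\begin{lemma}\label{le:scale}
There is $c>0$ such that the following holds for all $h\in(0,\frac12]$ and every estimator of $G_0$ or of $P_0$. With probability at least $\frac18$ under some member of $\mathcal F_{\rm diag}$, its error is at least $ch^\beta\log(1/h)$
\begin{enumerate}
\item[(i)] in the norm $\|\cdot\|_{\max}$, if $Nh^{2\beta+1}\le\log p$;
\item[(ii)] in the norm $p^{-1/2}\|\cdot\|_F$, if $Nh^{2\beta+1}\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta=c_2h^\beta$, where $c_2\le\min\{\Delta_2,\beta/2,1/20\}$ is a small constant. Let $\zeta(t)$ equal $0$ for $t\le0$, $t^2/2$ for $0\le t\le1$, and $t-\frac12$ for $t\ge1$. Consider the univariate spectral densities
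\[
f_0(\lambda)=1,\qquad f_1(\lambda)=\exp\{2\eta\,\zeta(\log(h/|\lambda|))\}.
\]

\textit{Membership:} Put $g(\lambda)=\lambda^{2\eta}f_1(\lambda)$ and $g_1=e^{-\eta}h^{2\eta}$. With $t=\log(h/\lambda)$,
\[
g(\lambda)=g_1\exp\{2\eta(\zeta(t)-t+\tfrac12)\},\qquad0\le\zeta(t)-t+\tfrac12\le\max\{1-t,0\}.
\]
So $g=g_1$ on $(0,h/e]$, which means that $f_1$ has memory parameter $\eta$ and long-run variance $g_1$. Since $h^\beta\log(1/h)$ is bounded, for $c_2$ small we have $\frac12\le g_1\le1$ and
\begin{equation}\label{eq:sep}
g_1^{-1}-1\ge1-g_1\ge\tfrac12\log(1/g_1)\ge\eta\log(1/h).
\end{equation}
The function $g$ is nondecreasing, so $\frac12\le g\le\pi^{2\eta}\le2$. For $\lambda>h/e$, \eqref{eq:elem} gives
\[
0\le g(\lambda)-g_1\le(e\lambda/h)^{2\eta}-1\le(2\eta/\beta)(e\lambda/h)^\beta=(2c_2e^\beta/\beta)\lambda^\beta\le M\lambda^\beta
\]
for $c_2$ small. Hence every Gaussian series with independent components of spectral density $f_0$ or $f_1$ belongs to $\mathcal F_{\rm diag}$.

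\textit{Divergence:} The function $f_1-1$ vanishes for $|\lambda|\ge h$. For $|\lambda|<h$, \eqref{eq:elem} gives $0\le f_1-1\le(h/|\lambda|)^{2\eta}-1\le8\eta(h/|\lambda|)^{1/4}$. Thus $\int(f_1-1)^2\le256\eta^2h$. By (F1) and Parseval's identity, the divergence of $N$ observations under $f_1$ from $N$ observations under $f_0$ is at most
\[
\tfrac12\|\mathcal T(f_1-1)\|_F^2\le\frac N{4\pi}\int(f_1-1)^2\le21c_2^2Nh^{2\beta+1}\le\tfrac1{16}Nh^{2\beta+1}.
\]

\textit{Conclusion:} For (i), let all components have density $f_0$ under $\Prob_0$, and change only the $r$th one to $f_1$ under $\Prob_r$. By \eqref{eq:sep}, the matrices $G_0$, and also the matrices $P_0$, are at mutual distances at least $\eta\log(1/h)$. Now apply (F3).

For (ii), give the $r$th component the density $f_{\tau_r}$, with independent fair bits $\tau_r$. By (F2), (F4) applies. Guess $\tau_r$ by rounding the $r$th diagonal entry of the estimator to the nearer of its two possible values. Each wrong guess contributes at least $\frac14\eta^2\log^2(1/h)$ to the squared Frobenius error.
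\end{proof}

\subsection{The cost of sparsity}

Fix an even, continuously differentiable function $\varphi$ with values in $[0,1]$, equal to one on $[-\frac12,\frac12]$ and to zero outside $[-1,1]$. For $h\in(0,1]$ and a real symmetric $\Sigma$ with $\|\Sigma-I_p\|\le\frac12$, let $\Prob_\Sigma$ be the law of $N$ observations of the Gaussian series with spectral density
\[
f_\Sigma(\lambda)=I_p+\varphi(\lambda/h)(\Sigma-I_p).
\]
This series has $D_0=0$ and $G_0=\Sigma$. Since $\|f_\Sigma(\lambda)-\Sigma\|_{\max}\le\|\Sigma-I_p\|_{\max}(2\lambda/h)^\beta$, it belongs to $\mathcal F$ if
\begin{equation}\label{eq:memb}
\|\Sigma-I_p\|_{\max}\le(h/2)^\beta .
\end{equation}
The next lemma says that such a series carries little more information than about $Nh$ independent vectors. It rests on the rapid decay of the eigenvalues of band-limited Toeplitz matrices, a phenomenon studied by \citet{Slepian}.

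\begin{lemma}\label{le:red}
Let $n=\lceil e^2Nh\rceil\le N$. There is a randomized map, not depending on $\Sigma$, that transforms $n$ independent $\mathcal N(0,\Sigma)$ vectors into data whose law is within $(pe^{-n})^{1/2}$ of $\Prob_\Sigma$ in total variation.
\end{lemma}

\begin{proof}
Let $1\ge\mu_1\ge\dots\ge\mu_N\ge0$ be the eigenvalues of
\[
T=\mathcal T(\varphi(\cdot/h))=\frac1{2\pi}\int\varphi(\lambda/h)\,v(\lambda)v(\lambda)^*d\lambda,\qquad v(\lambda)=(e^{ik\lambda})_{k=1}^N .
\]
Let $\Pi$ be the orthogonal projection on the $n$-dimensional space of polynomials in $k$ of degree less than $n$. For $|\lambda|\le h$, Taylor's formula gives $\|(I_N-\Pi)v(\lambda)\|\le\sqrt N(Nh)^n/n!\le\sqrt Ne^{-n}$. Since $\tr(\Pi T)\le\mu_1+\dots+\mu_n$,
\[
\sum_{l>n}\mu_l\le\tr((I_N-\Pi)T)\le Nhe^{-2n}\le e^{-n}.
\]
The sample divided by $\sqrt{2\pi}$ has covariance matrix $I_{Np}+T\otimes(\Sigma-I_p)$. An orthogonal change of the time basis, depending only on $T$, turns it into independent vectors with laws $\mathcal N(0,I_p+\mu_l(\Sigma-I_p))$, $l=1,\dots,N$. For $l\le n$, such a vector is obtained exactly as $\sqrt{\mu_l}$ times the $l$th input plus $\sqrt{1-\mu_l}$ times an independent standard normal vector. For $l>n$ we use standard normal vectors. By (F1), the divergence of the true law from the simulated one is at most $p\sum_{l>n}\mu_l\le pe^{-n}$. The claim follows from (F2).
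\end{proof}

\begin{lemma}\label{le:sparse}
Under the conditions of Theorem \ref{th:minimax}(ii), the following holds for large $N$. Every estimator of $G_0$ over $\mathcal F_G$, or of $P_0$ over $\mathcal F_P$, has spectral error at least $c\kappa\psi^{1-a}$ with probability at least $\frac18$ under some member of the class. The same holds in the norm $p^{-1/2}\|\cdot\|_F$ with $c\kappa^{1/2}\psi^{1-a/2}$.
\end{lemma}

\begin{proof}
Take $h$ from \eqref{eq:h} and $n$ from Lemma \ref{le:red}. For a small constant $c_3>0$, put
\[
p_1=\lfloor p/2\rfloor,\qquad k=\lfloor\kappa\psi^{-a}/2\rfloor,\qquad b=c_3\psi .
\]
By \eqref{eq:kappa} and \eqref{eq:h}, for large $N$ we have $n\le N$ and
\begin{equation}\label{eq:par}
1\le k\le p_1,\quad k\ge\kappa\psi^{-a}/4,\quad k^2\le p^{1-2\iota},\quad kb\le c_3,\quad nb^2\le9c_3^2\log p .
\end{equation}
Also $pe^{-n}\le2^{1-\psi^{-2}}\to0$.

\textit{The prior:} Let $A$ be uniform on the $p_1\times p_1$ matrices with entries in $\{0,1\}$, all row sums equal to $k$ and all column sums at most $2k$. This set contains a circulant matrix, so it is not empty. Let $\tau_1,\dots,\tau_{p_1}$ be fair bits and $\sigma_1,\dots,\sigma_{p_1}$ be uniform on $[1,1+b]$, all independent of each other and of $A$. Define
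\[
\Xi=\begin{pmatrix}\diag(\sigma)&b\diag(\tau)A\\ bA'\diag(\tau)&I_{p_1}\end{pmatrix}.
\]
If $p$ is odd, append one independent coordinate of unit variance, which plays no role. In the \emph{variance case} we take $\Sigma=\Xi$, and in the \emph{precision case} $\Sigma=\Xi^{-1}$. In both cases the data have law $\Prob_\Sigma$ and the target is $\Xi$.

We have $\operatorname{s}_a(\Xi)\le2kb^a\le\kappa$, $\|\Xi-I_p\|_{\max}\le b$ and $\|\Xi-I_p\|_1\le3kb\le\frac13$ for $c_3$ small. Hence $\|\Xi^{-1}\|_1\le\frac32$. The identity $\Xi^{-1}-I_p=\Xi^{-1}(I_p-\Xi)$ gives $\|\Xi^{-1}-I_p\|\le\frac12$ and $\|\Xi^{-1}-I_p\|_{\max}\le\frac32b$. By \eqref{eq:memb}, for $c_3$ small the prior is supported on $\mathcal F_G$ in the variance case and on $\mathcal F_P$ in the precision case.

\textit{Testing one bit:} Fix $r$. We claim that, for $n$ independent $\mathcal N(0,\Sigma)$ vectors, the laws given $\tau_r=0$ and $\tau_r=1$ are within $\frac14$ in total variation. By convexity, it suffices to prove this conditionally on the other rows of $A$ and on $\tau_s,\sigma_s$, $s\ne r$. Let $J$ be the set of columns in which the other rows have fewer than $2k$ ones. These rows contain fewer than $kp_1$ ones in total, so $|J|\ge p_1/2\ge p/6$. Conditionally, the $r$th row $y$ of $A$, viewed as a column vector, is the indicator of a uniform $k$-subset of $J$.

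Deleting row and column $r$ from $\Xi$ leaves a fixed matrix $\Xi_-$. The lower right $p_1\times p_1$ block of $\Xi_-^{-1}$ is
\[
Q=(I_{p_1}-b^2A_-'\Lambda^{-1}A_-)^{-1},
\]
where $A_-$ is $\diag(\tau)A$ without row $r$ and $\Lambda=\diag(\sigma_s:s\ne r)$. The matrix $b^2A_-'\Lambda^{-1}A_-$ has nonnegative entries and row sums at most $2k^2b^2\le\frac12$. By the Neumann series, $Q$ is symmetric with nonnegative entries and row sums at most $2$. For two possible rows $y,\wt y$, put
\[
\langle y,\wt y\rangle=b^2y'Q\wt y\in[0,2kb^2]\subset[0,\tfrac14].
\]
In the precision case with $\tau_r=1$, we replace the entry $\Xi_{rr}=\sigma_r$ by $\sigma_r+\langle y,y\rangle$. Given $y$, this shifts a uniform variable on an interval of length $b$ by at most $2kb^2$. It therefore changes the law of the data by at most $2kb\le2c_3$ in total variation. After this replacement, we condition on $\sigma_r$ as well, in both cases.

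Let $\pi_0$ be the density of one observation when $\tau_r=0$. Let $\pi_y$ be its density when $\tau_r=1$ and the row is $y$. Write $\Sigma_0,\Sigma_y$ for the covariance matrices and $\Omega_0,\Omega_y$ for their inverses. For $c_3$ small, $\Omega_y+\Omega_{\wt y}-\Omega_0$ is positive definite, and Gaussian integration gives
\begin{equation}\label{eq:cross}
\begin{aligned}
\Big(\int\frac{\pi_y\pi_{\wt y}}{\pi_0}\Big)^{-2}
&=\frac{\det\Omega_0\,\det(\Omega_y+\Omega_{\wt y}-\Omega_0)}{\det\Omega_y\,\det\Omega_{\wt y}}\\
&=\det\{I_p-\Omega_0(\Sigma_y-\Sigma_0)\Omega_0(\Sigma_{\wt y}-\Sigma_0)\}.
\end{aligned}
\end{equation}
In the precision case, use the first expression and take Schur complements with respect to $\Xi_-$. For $\Omega_0,\Omega_y,\Omega_{\wt y}$ they all equal $\sigma_r$. For $\Omega_y+\Omega_{\wt y}-\Omega_0$ the complement is
\[
\sigma_r+\langle y,y\rangle+\langle\wt y,\wt y\rangle-\langle y+\wt y,y+\wt y\rangle=\sigma_r-2\langle y,\wt y\rangle .
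\]
So \eqref{eq:cross} equals $1-2\langle y,\wt y\rangle/\sigma_r$. In the variance case, use the second expression. The product subtracted from $I_p$ is block diagonal, with the scalar block $\langle y,\wt y\rangle/\sigma_r$ and a block of rank one with the same trace. So \eqref{eq:cross} equals $(1-\langle y,\wt y\rangle/\sigma_r)^2$. Since $\sigma_r\ge1$, in both cases
\[
\int\frac{\pi_y\pi_{\wt y}}{\pi_0}\le(1-2\langle y,\wt y\rangle)^{-1/2}\le e^{2\langle y,\wt y\rangle}.
\]

The $\chi^2$-divergence of the mixture $\E\pi_y^{\otimes n}$ from $\pi_0^{\otimes n}$ thus satisfies $1+\chi^2\le\E e^{2n\langle y,\wt y\rangle}$, with $y,\wt y$ independent. Given $y$, the numbers $q_l=(Qy)_l$ lie in $[0,2]$ and have sum at most $2k$. Maclaurin's inequality states that the average of all products of $k$ out of a collection of positive numbers is at most the $k$th power of their mean. Together with the convexity of the exponential function, it gives
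\begin{align*}
\E\big(e^{2n\langle y,\wt y\rangle}\mid y\big)
&\le\Big(\frac1{|J|}\sum_{l\in J}e^{2nb^2q_l}\Big)^k
\le\Big(1+\frac{e^{4nb^2}-1}{|J|}\sum_{l\in J}\frac{q_l}2\Big)^k\\
&\le\exp\Big\{\frac{k^2}{|J|}\big(e^{4nb^2}-1\big)\Big\}.
\end{align*}
By \eqref{eq:par} and \eqref{eq:elem}, the exponent is at most $6p^{-2\iota}(p^{36c_3^2}-1)\le108c_3^2/\iota$ for $c_3$ small. By (F2), the total variation distance in the claim is at most $2c_3+\frac12\{\exp(108c_3^2/\iota)-1\}^{1/2}$. This is at most $\frac14$ for $c_3$ small, as claimed.

\textit{Conclusion:} By Lemma \ref{le:red}, the corresponding distance for the time series is at most $\frac14+2(pe^{-n})^{1/2}\le\frac12$ for large $N$. Hence (F4) applies. The $r$th row of the upper right block of $\Xi$ has sum $\tau_rkb$ and Euclidean norm $\tau_r\sqrt k\,b$. Given an estimator $\wh\Xi$, guess $\tau_r$ by rounding the corresponding row sum, and let $H$ be the number of wrong guesses. Applying the upper right block of $\wh\Xi-\Xi$ to the vector of ones shows that $\|\wh\Xi-\Xi\|^2\ge k^2b^2H/(4p_1)$. If the row norms are rounded instead, then $\|\wh\Xi-\Xi\|_F^2\ge kb^2H/4$. For either guess, $H\ge p_1/8$ with probability at least $\frac18$ under the prior, and hence under some parameter in its support. By \eqref{eq:par}, $kb\ge c\kappa\psi^{1-a}$ and $kb^2\ge c\kappa\psi^{2-a}$, which completes the proof.
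\end{proof}

\end{document}
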